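\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}[1]{1_{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Growth-optimal portfolios in large markets\\ under fixed and proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider long-run investment without short sales in a discrete-time market with finitely many classes of securities. Each class contains infinitely many securities, which are conditionally i.i.d.\ given a stationary ergodic process of economic factors. Every security traded incurs a fixed fee and a proportional cost. Under moment conditions, and assuming that the optimal growth rate is positive, we determine the loss relative to an investor who trades the class indices without the fee. Apart from a borderline case, which we do not treat, there are two regimes. If rebalancing between the indices outgrows every single index, then a sufficiently rich investor loses, with high probability, an arbitrarily small fraction of wealth over the whole infinite horizon. If it is optimal to hold one index, then the best attainable wealth at time $T$ is that index multiplied by $T^{-K+o(1)}$, where $K=\ln(1/\kappa)/\ln(1+m/H)$. Here $m$ is the growth rate of the index, $H>0$ is the entropy of its idiosyncratic returns, and $\kappa\le1$ is the best expected yield from selling the index and buying it back. The upper bound holds almost surely for every strategy. It is attained with probability close to one from a large initial wealth. The exponent does not depend on the size of the fee, yet the polynomial lag disappears when either of the two costs is removed.
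\end{abstract}

\noindent\textbf{Keywords:} growth rate, fixed transaction costs, large financial market, diversification, economic factors, entropy, shadow price

\section{Introduction}

A fixed brokerage fee weighs less and less on an investor whose wealth grows, and long-run portfolio theory usually disregards it. That theory begins with Kelly \cite{Kelly} and Breiman \cite{Breiman} and was extended to stationary markets by Algoet and Cover \cite{AC}. Its version with proportional costs is well developed: see \cite{TKA}, \cite{AST} for diffusions, \cite{BET} for stationary markets, and \cite{PiS}, \cite{JS} for recent results on risk-sensitive criteria. Palczewski and Stettner \cite{PS07}, \cite{PS} gave a rigorous reason for disregarding the fee. They worked with finitely many assets driven by economic factors, under conditions that make all prices grow, and showed that adding a constant to proportional costs leaves the optimal growth rate unchanged. Their key estimate says more: the total discounted loss of logarithmic wealth caused by the fee is bounded uniformly in the discount factor. For a consumption problem, the leading-order loss from a small fee is computed in \cite{AMS}.

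All these works keep the number of assets fixed. The most familiar effect of a fee, however, is to limit the number of securities that one can afford to hold. This effect has been studied in one-period models, starting with Brennan \cite{Brennan} (see also \cite{MC}). There, balancing a residual variance of order $1/n$ against $n$ fees leads to a number $n$ of the order of the square root of wealth. Over many periods a new difficulty appears, because diversification wears off. Marsili, Maslov and Zhang \cite{MMZ} observed that an untouched portfolio of $n$ independent stocks earns the mean return only for a time of order $\ln n$; for related empirical evidence see \cite{Bess}. So even an investor who only wants to hold the market has to keep trading, at a frequency set by the number of fees she can pay.

In the present paper we find the long-run price of this constraint. The market has $d$ classes of securities, each with infinitely many members, in the spirit of Ross \cite{Ross}. Returns depend on a stationary ergodic Markov process of factors and on independent idiosyncratic shocks. Each security traded costs a fee $C>0$ plus a proportion of the volume. The benchmark is an investor who can trade the $d$ fully diversified class indices and pays only the proportional costs. We impose two moment conditions and assume that the optimal growth rate $\lambda$ of the benchmark is positive. Theorem \ref{thm:main} describes two regimes.

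The market is \emph{active} if $\lambda$ exceeds the growth rate of every index. Then the conclusion of \cite{PS} persists. From a large initial wealth one can, with probability at least $1-\eps$, stay forever above $1-\eps$ times a given growth-optimal benchmark.

The market is \emph{passive} if one index $I$ grows at the rate $m=\lambda$ and this rate cannot be reached without it. Suppose that its class carries idiosyncratic risk. Then the wealth $X_-(T)$ of every strategy satisfies
\begin{equation}\label{eq:intro}
\limsup_{T\to\infty}\frac{\ln\big(X_-(T)/I(T)\big)}{\ln T}\le -K\quad\text{a.s.},\qquad K=\frac{\ln(1/\kappa)}{\ln(1+m/H)} .
\end{equation}
The bound is attained with high probability from a large initial wealth. If the price of some security tends to infinity, it is attained almost surely from any wealth above $C$. The constant $H$ is an entropy, equal to half the idiosyncratic variance for lognormal returns. The constant $\kappa\le1$ is the value of a risk-neutral switching problem for the factor process. With a single class it is the ratio of the bid price to the ask price. The one case left out is the tie in which an index attains $\lambda$ and the other indices can attain it too.

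When $\kappa<1$ the total loss of logarithmic wealth is therefore infinite, however small the fee and however rich the investor. This happens in markets where the benchmark investor never trades. It needs both costs, since neither causes a polynomial lag alone. Moreover, the square-root rule is then not optimal: a strategy that holds at most $X_-(t)^\alpha$ securities, with $\alpha<1$, has a strictly worse exponent. To our knowledge, neither the dichotomy nor the exponent has appeared before.

The formula has a simple reading. At time $t$ the investor can pay for about $e^{mt}$ securities. A portfolio of that size follows the index for a time $mt/H$. Hence all wealth must be sold and reinvested whenever time is multiplied by $1+m/H$, and each such operation retains the fraction $\kappa$.

The threshold $\ln n\approx Ht$ behind this reading is not new. It is the freezing transition of the random energy model \cite{Derrida}, the threshold in the law of large numbers for random exponentials \cite{BBM}, and the sample size needed in importance sampling \cite{CD}. We derive the version we need by the fractional moment method of \cite{KP}. We also use the num\'eraire inequality of \cite{AC} and shadow prices in the sense of \cite{JK}, \cite{CK}. The main work is to prove \eqref{eq:intro} for all adapted strategies, which may sell selectively, time the factors and move wealth to other classes. We do this by a supermartingale that values each part of the portfolio according to its trading history. For the converse we show that the risk-neutral value $\kappa$ can be realized almost surely, and that a strategy in the indices can be copied with finitely many securities if its holdings are not too old.

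The paper proceeds as follows. Section \ref{sec:prelim} sets up the model. Section \ref{sec:ass} lists the assumptions and determines how long a finite portfolio follows its index. Section \ref{sec:index} studies the benchmark, defines $\kappa$ and proves the replication theorem; two technical proofs are deferred to the Appendix. The main result is stated and proved in Section \ref{sec:main}. Section \ref{sec:ext} covers other cost structures, finite but growing markets, and unobserved factors.

\section{Preliminaries}\label{sec:prelim}

Securities are labelled by pairs $(j,i)$, where $j=1,\dots,d$ is the class and $i=1,2,\dots$. The factors form a time-homogeneous Markov process $(Z(t))_{t\ge0}$ on a Polish space $E$, with transition operator $P$. The shocks $\xi^{j,i}(t)$, $t\ge1$, are i.i.d.\ over all $j,i,t$, have law $\nu$, and are independent of $Z$. Prices satisfy
\[
\frac{S^{j,i}(t)}{S^{j,i}(t-1)}=\zeta^j\big(Z(t),\xi^{j,i}(t)\big),\qquad S^{j,i}(0)=1,
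\]
where the functions $\zeta^j$ are measurable and strictly positive. Shocks common to many securities are regarded as part of $Z$. If $\zeta^j$ does not depend on $\xi$, class $j$ amounts to a single asset, for instance a bank account.

We suppose that $\bar\zeta^j(z)=\int\zeta^j(z,\xi)\,\nu(d\xi)$ is finite and put $\hat\zeta^j=\zeta^j/\bar\zeta^j$. The \emph{index} of class $j$ is
\[
I^j(t)=\prod_{\tau=1}^t\bar\zeta^j(Z(\tau))=\lim_{n\to\infty}\frac1n\sum_{i=1}^nS^{j,i}(t).
\]
We also write $S^{j,0}=I^j$ and $I=I^1$. Let $\F_t$ be generated by all factors and shocks up to time $t$. Let $\G_t$ be generated by the factors up to time $t$, and $\G$ by the whole factor process.

Buying one unit of value in class $j$ costs $a_j$ and selling it brings $b_j$, where $0<b_j\le1\le a_j$. Put $a=\max_ja_j$ and $b=\min_jb_j$. Apart from the fee, changing a position by the value $h$ requires the outlay
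\[
\varphi_j(h)=a_jh^+-b_jh^-=\max(a_jh,b_jh)\ge h .
\]

A \emph{strategy} with initial wealth $x$ is an $(\F_t)$-adapted process $y(t)=(y^{j,i}(t))_{j\le d,\,i\ge1}$ of values held after trading. Its coordinates are nonnegative, and only finitely many are nonzero at each date. The values before trading are $y_-(0)=0$ and $y^{j,i}_-(t)=y^{j,i}(t-1)S^{j,i}(t)/S^{j,i}(t-1)$. We require
\begin{equation}\label{eq:sf}
\sum_{j,i}\Big(\varphi_j\big(y^{j,i}(t)-y_-^{j,i}(t)\big)+C\,\ind{y^{j,i}(t)\ne y^{j,i}_-(t)}\Big)\le x\,\ind{t=0},\qquad t\ge0 .
\end{equation}
The difference between the two sides is the \emph{surplus} at time $t$, and it leaves the portfolio. The function $\varphi_j(h)+C\ind{h\ne0}$ is subadditive. Hence strategies can be added, and the surplus of one can finance another.

Let $X(t)$ and $X_-(t)$ be the sums of the coordinates of $y(t)$ and $y_-(t)$. Then $X(t)\le X_-(t)$ for $t\ge1$. The fees paid at a date $t\ge1$ cannot exceed $X_-(t)$. So for $C>0$ the number $n(t)$ of securities held after trading satisfies
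\begin{equation}\label{eq:count}
n(t)\le\frac1C\Big(x+\sum_{\tau=1}^tX_-(\tau)\Big).
\end{equation}
In \cite{PS} the fee is charged once per trading date. With finitely many assets, a fee per security falls under the cost structures in Section 6 of that paper.

We need two auxiliary notions, in which no fee is paid and the indices ($i=0$) may be held. An \emph{index strategy} holds only indices, is $(\G_t)$-adapted, and satisfies \eqref{eq:sf} with $C=0$ and $x=1$. An \emph{account} started at time $s$ is an $(\F_t)$-adapted process $(y(t))_{t\ge s}$ of finitely many nonnegative positions in securities and indices, which satisfies \eqref{eq:sf} with $C=0$ for $t>s$. Strategies and index strategies are accounts started at $0$.

\section{Assumptions and basic properties of finite portfolios}\label{sec:ass}

For $p>0$, $p\ne1$, define
\[
D^j_p(z)=\frac1{p-1}\ln\int\hat\zeta^j(z,\xi)^p\,\nu(d\xi),\qquad
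D^j_1(z)=\int\hat\zeta^j(z,\xi)\ln\hat\zeta^j(z,\xi)\,\nu(d\xi).
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The process $Z$ is stationary and ergodic. We denote the law of $Z(0)$ by $\vartheta$.
\item[(A2)] $\int|\ln\bar\zeta^j|\,d\vartheta<\infty$ for every $j$.
\item[(A3)] There is $p_0\in(1,2]$ such that $\int D^j_{p_0}\,d\vartheta<\infty$ for every $j$.
\end{itemize}
No continuity or mixing is required. Put
\[
m_j=\int\ln\bar\zeta^j\,d\vartheta,\qquad H_j(p)=\int D^j_p\,d\vartheta,\qquad H_j=H_j(1).
\]
For almost every $z$ the function $p\mapsto\ln\int(\hat\zeta^j)^p\,d\nu$ is convex on $[0,p_0]$, vanishes at $0$ and $1$, and has derivative $D_1^j(z)$ at $1$. Therefore $D^j_p(z)$ is nonnegative, nondecreasing in $p$ and continuous at $p=1$. By dominated convergence, $H_j(p)\to H_j$ as $p\to1$. We have $H_j=0$ exactly when the securities of class $j$ coincide with their index.

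We use the ergodic theorem in the following form. For $f\in L^1(\vartheta)$,
\begin{equation}\label{eq:erg}
\max_{0\le s\le t}\Big|\sum_{s<\tau\le t}f(Z(\tau))-(t-s)\int f\,d\vartheta\Big|=o(t)\quad\text{a.s.}
\end{equation}
The same holds for integrable functions of $(Z(\tau),\dots,Z(\tau+L))$. In particular $m_j$ is the growth rate of $I^j$.

The performance of a security relative to its index is
\[
M^{j,i}(s,t)=\prod_{s<\tau\le t}\hat\zeta^j\big(Z(\tau),\xi^{j,i}(\tau)\big).
\]
Given $\G\vee\F_s$, these variables are i.i.d.\ in $i$ with mean one, and
\begin{equation}\label{eq:mom}
\E\big[M^{j,i}(s,t)^p\,\big|\,\G\vee\F_s\big]=\exp\Big((p-1)\sum_{s<\tau\le t}D^j_p(Z(\tau))\Big).
\end{equation}
The next theorem says that $e^{gs}$ securities bought at time $s$ can follow their index until about time $(1+g/H_j)s$, and no longer.

\begin{theorem}\label{thm:life}
Fix a class $j$ and numbers $g>0$, $r>1$.
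\begin{itemize}
\item[i)] Suppose that $(r-1)H_j>g$. Let $s_1<s_2<\dots$ be positive integers. For each $k$ let $(\omega_k^i)_{i\ge1}$ be nonnegative $\F_{s_k}$-measurable weights with sum at most $1$, of which at most $e^{gs_k}$ are nonzero. There is $\delta>0$ such that, almost surely, for all large $k$,
\[
\sum_i\omega_k^i\,M^{j,i}\big(s_k,\lceil rs_k\rceil\big)\le e^{-\delta s_k}.
\]
\item[ii)] Suppose that $(r-1)H_j<g$. For an integer $A\ge1$ put $n_s=A\lceil e^{gs}\rceil$ and $\bar M^j(s,t)=n_s^{-1}\sum_{i=1}^{n_s}M^{j,i}(s,t)$. Then
\[
\lim_{T\to\infty}\ \sup_{A\ge1}\ \Prob\Big\{|\bar M^j(s,t)-1|>t^{-3}\text{ for some }t\ge T\text{ and }t/r\le s<t\Big\}=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $p\in(0,1)$ such that $c=(1-p)\big((r-1)H_j(p)-g\big)>0$. By H\"older's inequality, $\sum_i(\omega^i_k)^p\le e^{(1-p)gs_k}$. Subadditivity of $h\mapsto h^p$, together with \eqref{eq:mom} and \eqref{eq:erg}, gives
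\[
\E\Big[\Big(\sum_i\omega_k^iM^{j,i}(s_k,\lceil rs_k\rceil)\Big)^p\,\Big|\,\G\Big]\le e^{-cs_k+o(s_k)} .
\]
Take $0<\delta<c$ and apply Markov's inequality and the Borel--Cantelli lemma conditionally on $\G$.

(ii) Choose $p\in(1,p_0]$ such that $c=(p-1)\big(g-(r-1)H_j(p)\big)/r>0$. The inequality of von Bahr and Esseen \cite{BE} states that $\E|\sum_iW_i|^p\le2\sum_i\E|W_i|^p$ for independent centred variables and $1\le p\le2$. Since $|M-1|^p\le M^p+1$ for $M\ge0$, it yields
\[
\E\big[|\bar M^j(s,t)-1|^p\,\big|\,\G\big]\le4n_s^{1-p}\exp\Big((p-1)\sum_{s<\tau\le t}D^j_p(Z(\tau))\Big)\le e^{-ct+o(t)}
\]
for $t/r\le s<t$. The term $o(t)$ depends neither on $s$ nor on $A$. The conditional probability of the event in question is thus at most $\min\big(1,\sum_{t\ge T}t^{3p+1}e^{-ct+o(t)}\big)$. This bound tends to zero almost surely, and hence in expectation.
\end{proof}

\section{Index strategies and estimates}\label{sec:index}

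For a nonempty set $J$ of classes, let $V_L(J)$ be the supremum of $\E\ln X_-(L)$ over index strategies that hold only classes in $J$. Put
\[
\lambda(J)=\limsup_{L\to\infty}\frac{V_L(J)}L,\qquad\lambda(\emptyset)=-\infty,\qquad\lambda=\lambda(\{1,\dots,d\}).
\]
By (A2), $\max_jm_j\le\lambda<\infty$. We call the market
\begin{itemize}
\item \emph{active} if $\lambda>\max_jm_j$;
\item \emph{passive} if, after renumbering the classes, $\lambda=m_1>\lambda(\{2,\dots,d\})$.
\end{itemize}
Up to renumbering, the only other possibility is the tie $\lambda=m_1=\lambda(\{2,\dots,d\})$.

\subsection{Technical estimates}

The next two lemmas identify $\lambda(J)$ as an almost sure growth rate. They are proved in the Appendix.

\begin{lemma}\label{lem:window}
Let $0\le s_k<t_k$ be integers with $t_1<t_2<\dots$. For each $k$ consider an account started at $s_k$ that holds only classes in $J\neq\emptyset$, and denote its wealth by $X^k$. For every $\delta>0$, almost surely, for all large $k$,
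\[
X^k_-(t_k)\le X^k(s_k)\exp\big(\lambda(J)(t_k-s_k)+\delta t_k\big).
\]
\end{lemma}

\begin{lemma}\label{lem:rate}
Every account started at $0$ satisfies $\limsup_tt^{-1}\ln X_-(t)\le\lambda$ a.s. There is an index strategy with $\lim_tt^{-1}\ln X_-(t)=\lambda$ a.s.
\end{lemma}

An index strategy with the latter property will be called \emph{growth-optimal}.

\subsection{Round trips and proportional transaction costs}

A \emph{round trip} of length at most $N$ sells one unit of index $1$ at time $0$. It then moves the whole proceeds among the indices $2,\dots,d$, according to a $(\G_t)$-adapted rule and paying proportional costs. At some date in $[0,N]$ it spends everything on index $1$. Its \emph{payoff} $R>0$ is the number of units bought back.

Put $\rho^j=\bar\zeta^j/\bar\zeta^1$. For $j\ge2$ define functions on $E$ with values in $[0,\infty]$ by $v^0_j=0$ and
\[
w_j^N=P(\rho^jv_j^N),\qquad
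u^N=\max\Big(\frac1{a_1},\ \max_{j\ge2}\frac{w^N_j}{a_j}\Big),\qquad
v_j^{N+1}=\max\big(w_j^N,\ b_ju^N\big).
\]
This is the backward induction for round trips, with all amounts measured in units of index $1$. With $N$ periods left, $u^N$ is the value of a unit of cash and $v_j^{N+1}$ is the value of a unit held in class $j$. The rule that chooses maximizers satisfies $\E[R\,|\,Z(0)]=b_1u^N(Z(0))$. The three sequences increase to limits $w_j$, $u$, $v_j$. Define
\begin{equation}\label{eq:kappa}
\kappa=b_1\operatorname*{ess\,sup}_{\vartheta}u\ \in\ [b_1/a_1,\infty].
\end{equation}
By monotone convergence, for every $\kappa'<\kappa$ there are $N,B<\infty$, a Borel set $\Gamma$ with $\vartheta(\Gamma)>0$, and a round trip of length at most $N$ such that
\begin{equation}\label{eq:trip}
\E[R\wedge B\,|\,Z(0)=z]\ge\kappa',\qquad z\in\Gamma .
\end{equation}

Put $v_1=1$. The \emph{shadow value} of an account is
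\[
\Psi(t)=\frac1{I(t)}\sum_{j,i}v_j(Z(t))\,y^{j,i}(t).
\]
We define $\Psi_-(t)$ in the same way from $y_-(t)$.

\begin{lemma}\label{lem:shadow}
We have $\lambda=m_1$ if and only if $\kappa\le1$. In that case, $\vartheta$-almost everywhere and for all $j$,
\begin{equation}\label{eq:dual}
b_1u\le\kappa,\qquad b_ju\le v_j\le a_ju,\qquad P(\rho^jv_j)\le v_j,\qquad b/a\le v_j\le a/b .
\end{equation}
Moreover, every account then satisfies $\Psi(t+1)\le\Psi_-(t+1)$ and $\E[\Psi_-(t+1)\,|\,\F_t]\le\Psi(t)$, and every strategy or index strategy satisfies $\sup_tX_-(t)/I(t)<\infty$ a.s.
\end{lemma}

\begin{proof}
Let $\kappa\le1$. Then $1/a_1\le u\le\kappa/b_1$, which gives \eqref{eq:dual} for $j=1$. For $j\ge2$ use in addition the limiting relations $v_j=\max(w_j,b_ju)$ and $w_j=P(\rho^jv_j)\le a_ju$.

The second relation in \eqref{eq:dual} gives $v_jh\le u\,\varphi_j(h)$ for all real $h$, so trading does not increase $\Psi$. The third shows that the shadow value of each single position does not increase in conditional mean between two dates. Hence $\Psi_-$ is a nonnegative supermartingale, and it is almost surely bounded. By the fourth relation, so is $X_-/I$. Lemma \ref{lem:rate} now gives $\lambda=m_1$.

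Let $\kappa>1$ and take \eqref{eq:trip} with $\kappa'>1$. Let $\sigma_1$ be the first visit of $Z$ to $\Gamma$, and $\sigma_{l+1}$ the first visit after $\sigma_l+N$. By \eqref{eq:erg}, $\sigma_l=O(l)$. Hold index $1$, and at each $\sigma_l$ send a fraction $\delta\le1/2$ of the units on the round trip, with payoff $R_l$. The logarithm of the number of units increases by at least $\ln(1-\delta+\delta(R_l\wedge B))$. These variables are bounded. Their conditional means are at least $\delta(\kappa'-1)-\delta^2B^2$, which is positive for small $\delta$. By the strong law for bounded martingale differences, $\limsup_tt^{-1}\ln X_-(t)>m_1$. Thus $\lambda>m_1$ by Lemma \ref{lem:rate}.
\end{proof}

Two examples illustrate the constants.

(1) Let the $Z(t)$ be i.i.d., and let $\bar\rho=\max_{j\ge2}\int\rho^jd\vartheta<1$ (no condition if $d=1$). This says that a frictionless logarithmic investor holding index $1$ would like to sell the other indices short. Induction gives $v_j^N\le b_j/a_1$ and $u=1/a_1$, so $\kappa=b_1/a_1$. An index strategy that avoids class $1$ has $\E[X_-(L)/I(L)]\le\bar\rho^{\,L}$. By Jensen's inequality $\lambda(\{2,\dots,d\})<m_1$, and the market is passive. If $\zeta^1(z,\xi)=\exp(z+\sigma\xi-\sigma^2/2)$ with $\xi$ standard normal, then $m_1=\E Z(0)$ and $H_1=\sigma^2/2$. For $m_1>0$ and $\sigma>0$ the exponent in \eqref{eq:intro} is
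\[
K=\frac{\ln(a_1/b_1)}{\ln(1+2m_1/\sigma^2)} .
\]

(2) Predictability changes $\kappa$. Let $d=2$ and let class $2$ be cash, with $\zeta^2=a_2=b_2=1$. Let the returns of index $1$ be i.i.d., equal to $\theta<1$ with probability $\pi\in(0,1)$ and to $\theta'>1$ otherwise. Suppose that $Z$ announces each return one period ahead and that $\pi/\theta+(1-\pi)/\theta'<1$. Then $m_1>0=\lambda(\{2\})$. The least solution of the limiting equations has $a_1u=1$ before a rise and $a_1u=(1-\pi)/(\theta-\pi)$ before a fall. Hence
\[
\kappa=\frac{b_1}{a_1}\cdot\frac{1-\pi}{\theta-\pi}.
\]
The market is passive if this number is at most $1$, and active otherwise.

\subsection{Replication under fixed costs}

To copy an index strategy we need to know the age of its holdings. A \emph{lot strategy} is a family of $\G_t$-measurable variables $q^j(s,t)\ge0$, $0\le s\le t$. Here $q^j(s,t)$ is the value, after trading at $t$, of what remains of the purchase of index $j$ made at $s$. For $s<t$ put $q^j_-(s,t)=q^j(s,t-1)\bar\zeta^j(Z(t))$. We require $q^j(s,t)\le q^j_-(s,t)$ and
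\begin{equation}\label{eq:lots}
\sum_ja_jq^j(t,t)\le\ind{t=0}+\sum_j\sum_{s<t}b_j\big(q^j_-(s,t)-q^j(s,t)\big).
\end{equation}
Every index strategy becomes a lot strategy when its sales are shared proportionally among the existing lots. A lot strategy may also sell an index and buy it back at the same date. Given $r_1,\dots,r_d>1$, define the total wealth and the wealth in old lots by
\[
\tilde X_-(t)=\sum_j\sum_{s<t}q_-^j(s,t),\qquad \tilde X_{\rm old}(t)=\sum_j\sum_{s<t/r_j}q^j_-(s,t).
\]

\begin{theorem}\label{thm:rep}
Let $C\ge0$, $g>0$ and $(r_j-1)H_j<g$ for all $j$. Consider a lot strategy such that, almost surely, $\tilde X_-(t)>0$ for $t\ge1$ and
\begin{equation}\label{eq:repcond}
t^2\,\frac{\tilde X_{\rm old}(t)+Ce^{gt}}{\tilde X_-(t)}\longrightarrow0 .
\end{equation}
For every $\eps\in(0,1)$ there are $c,x_0>0$ with the following property. For each $x\ge x_0$ there is a strategy with initial wealth $x$ such that, with probability at least $1-\eps$, for all $t\ge1$,
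\[
X_-(t)\ge(1-\eps)\,x\,\tilde X_-(t)
\]
and the surplus at time $t$ is at least $c\,x\,\tilde X_-(t)/t^2$.
\end{theorem}

\begin{proof}
Let $n_s$ and $\bar M^j$ be as in Theorem \ref{thm:life}(ii), with $A$ to be chosen. Put
\[
\gamma_t=1-\frac\eps2+\frac{\eps}{2(t+2)},\qquad \eps_t=\gamma_{t-1}-\gamma_t=\frac{\eps}{2(t+1)(t+2)} .
\]
We spread the lot bought at $s$ equally over $n_s$ securities, and scale all positions down slowly to raise cash. The candidate strategy is
\[
y^{j,i}(t)=x\gamma_t\sum_{s\le t}\ind{i\le n_s}\,\frac{q^j(s,t)}{n_s}\,M^{j,i}(s,t).
\]
The value $y_-^{j,i}(t)$ is given by the same formula with $\gamma_{t-1}$, $q^j_-(s,t)$ and $s<t$. Define the relative shortfall
\[
\Delta(t)=\frac1{\tilde X_-(t)}\sum_j\sum_{s<t}\big(1-\bar M^j(s,t)\big)^+q_-^j(s,t).
\]
Then $X_-(t)\ge x\gamma_{t-1}(1-\Delta(t))\tilde X_-(t)$.

For $t\ge1$ and $s<t$ put
\[
h^j(s,t)=\gamma_{t-1}q^j_-(s,t)-\gamma_tq^j(s,t)=\gamma_t\big(q^j_-(s,t)-q^j(s,t)\big)+\eps_tq^j_-(s,t).
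\]
This number lies in $[0,q^j_-(s,t)]$. At most $dn_t$ securities are traded at time $t$. By subadditivity of $\varphi_j$, and then by \eqref{eq:lots}, the left-hand side of \eqref{eq:sf} is at most
\begin{multline*}
x\gamma_t\sum_ja_jq^j(t,t)-x\sum_j\sum_{s<t}b_j\bar M^j(s,t)h^j(s,t)+Cdn_t\\
\le-x\tilde X_-(t)\big(b\eps_t-\Delta(t)\big)+Cdn_t .
\end{multline*}
At $t=0$ it is at most $x\gamma_0+Cdn_0$, which is below $x$ for large $x$. Consider the event
\begin{equation}\label{eq:good}
\Delta(t)\le\frac{b\eps_t}3\quad\text{and}\quad Cdn_t\le\frac{b\eps_t}3\,x\tilde X_-(t)\qquad\text{for all }t\ge1 .
\end{equation}
On this event the candidate satisfies \eqref{eq:sf}, with surplus at least $b\eps_tx\tilde X_-(t)/3$, and $X_-(t)\ge(1-\eps/2)^2x\tilde X_-(t)$. Our strategy follows the candidate until \eqref{eq:sf} would first be violated, and makes no trades from that date on.

It remains to make \eqref{eq:good} likely. We have
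\[
\Delta(t)\le\frac{\tilde X_{\rm old}(t)}{\tilde X_-(t)}+\max_j\ \max_{t/r_j\le s<t}|\bar M^j(s,t)-1| .
\]
By \eqref{eq:repcond} and Theorem \ref{thm:life}(ii) there is $T$, independent of $A$, such that the first inequality in \eqref{eq:good} holds for all $t\ge T$ with probability at least $1-\eps/3$. For each fixed $t$, the law of large numbers conditional on $\G$ gives $\Delta(t)\to0$ as $A\to\infty$. Choose $A$ so that the same inequality holds for all $t<T$ with probability at least $1-\eps/3$. Finally, $\sup_tCn_t/(\eps_t\tilde X_-(t))$ is almost surely finite by \eqref{eq:repcond}. So for large $x$ the second inequality holds for all $t$ with probability at least $1-\eps/3$.
\end{proof}

\section{Growth optimal portfolios}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), $\lambda>0$ and $C>0$.
\begin{itemize}
\item[i)] Let the market be active, and let $\tilde X_-$ be the wealth of a growth-optimal index strategy. For every $\eps\in(0,1)$ and every sufficiently large $x$ there is a strategy with initial wealth $x$ such that
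\[
\Prob\big\{X_-(t)\ge(1-\eps)\,x\,\tilde X_-(t)\text{ for all }t\ge1\big\}\ge1-\eps .
\]
\item[ii)] Let the market be passive with $H_1>0$. With $\kappa\le1$ given by \eqref{eq:kappa}, put
\[
K=\frac{\ln(1/\kappa)}{\ln(1+m_1/H_1)} .
\]
Every strategy, with any initial wealth, satisfies
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\frac{\ln\big(X_-(t)/I(t)\big)}{\ln t}\le-K\quad\text{a.s.}
\end{equation}
For every $\eps\in(0,1)$ and every sufficiently large $x$ there is a strategy with initial wealth $x$ such that, with probability at least $1-\eps$,
\begin{equation}\label{eq:exact}
\lim_{t\to\infty}\frac{\ln\big(X_-(t)/I(t)\big)}{\ln t}=-K .
\end{equation}
\item[iii)] In the setting of (ii), suppose that the price of some security tends to infinity almost surely. Then for every $x>C$ there is a strategy satisfying \eqref{eq:exact} almost surely.
\end{itemize}
\end{theorem}

The exceptional events in (i) and (ii) allow for early losses that leave the investor unable to pay the fees. The condition in (iii) holds, for example, if there is a bank account with a positive interest rate. A passive market with $H_1=0$ needs no discussion, since the index itself can then be bought.

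\begin{corollary}\label{cor:main}
Consider the setting of Theorem \ref{thm:main}(ii).
\begin{itemize}
\item[i)] Every strategy satisfies $\E\ln X_-(T)\le m_1T-(K-o(1))\ln T$.
\item[ii)] Let $0<\alpha<1$. If a strategy satisfies $n(t)\le X_-(t)^\alpha$ for all large $t$, then \eqref{eq:upper} holds with $K$ replaced by $\ln(1/\kappa)/\ln(1+\alpha m_1/H_1)$. For $\kappa<1$ this is strictly larger than $K$.
\item[iii)] If the fee is removed ($C=0$), then from any positive initial wealth some strategy has $X_-(t)=I(t)\,t^{o(1)}$ a.s. If instead the proportional costs of class $1$ are removed ($a_1=b_1=1$), then the conclusion of Theorem \ref{thm:main}(i) holds with $\tilde X_-=I$.
\end{itemize}
\end{corollary}

The passive case rests on two propositions. The first bounds the wealth of any strategy in terms of the number of securities it holds.

\begin{proposition}\label{prop:upper}
Let the market be passive with $H_1>0$, and let $g>0$. For every strategy, almost surely on the event $\{n(t)\le e^{gt}\text{ for all large }t\}$,
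\[
\limsup_{t\to\infty}\frac{\ln\big(X_-(t)/I(t)\big)}{\ln t}\le\frac{\ln\kappa}{\ln(1+g/H_1)} .
\]
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ and $r>1+g/H_1$. Put
\[
s_1=1,\qquad s_k'=\lceil(1+\delta)s_k\rceil,\qquad s_{k+1}=\lceil rs_k'\rceil ,
\]
so that $k^{-1}\ln s_k\to\ln((1+\delta)r)$. By Lemma \ref{lem:shadow}, the maximal inequality for nonnegative supermartingales and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:max}
\sup_{t>s_k}\Psi_-(t)\le k^2\Psi(s_k)\quad\text{for all large }k .
\end{equation}

\emph{Step 1: splitting the portfolio.} Fix $k$. On $[s_k,s_{k+1}]$ we split the holdings into three parts. Part $0$ is wealth that has not been in class $1$ since $s_k$. Part $1$ is wealth in its first stay in class $1$. Part $2$ is the rest. The precise rules are as follows.
\begin{itemize}
\item After trading at $s_k$, part $1$ consists of the holdings in class $1$, part $0$ consists of the other holdings, and part $2$ is empty. Between dates each part follows the prices.
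\item At a later date, each sale is shared among the parts in proportion to their holdings of the security sold. Let $Q_l$ be the proceeds of part $l$, net of proportional costs, and let $Q=Q_0+Q_1+Q_2$. By \eqref{eq:sf}, the purchases cost at most $Q$. In particular there are none if $Q=0$.
\item The fraction $Q_0/Q$ of each purchase goes to part $1$ if the security is in class $1$, and to part $0$ otherwise. The remainder goes to part $2$.
\item Immediately after trading at $s_k'$, all of part $0$ is transferred to part $2$.
\end{itemize}
Until the transfer, part $0$ is an account in the classes $2,\dots,d$, because its purchases cost at most $Q_0$. Part $1$ holds only class $1$, and it receives nothing after $s'_k$.

Let $\Psi_l$ be the shadow value of part $l$, and put
\[
\Phi=\kappa\Psi_0+\kappa\Psi_1+\Psi_2 .
\]
Then $\Phi(s_k)=\kappa\Psi(s_k)$. We claim that trading does not increase $\Phi$. Use $v_j\ge b_ju$ for parts $0$ and $2$, and $\kappa v_1\ge b_1u$ for part $1$. These inequalities show that the sales reduce $I\Phi$ by at least $u(\kappa Q_0+Q_1+Q_2)$. Since $v_j\le a_ju$, the purchases increase $I\Phi$ by at most
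\[
\Big(\kappa\frac{Q_0}Q+\frac{Q_1+Q_2}Q\Big)uQ ,
\]
which is the same amount. Between dates no $\Psi_l$ increases in conditional mean, by \eqref{eq:dual}. Thus $\Phi$ is a nonnegative supermartingale except for the transfer. The transfer increases $\Phi$ by at most $\Psi_0(s_k')$, the shadow value of part $0$ just before it. For the event $\Omega_k=\{\Psi_0(s'_k)\le\delta\Psi(s_k)\}\in\F_{s_k'}$ we obtain
\begin{equation}\label{eq:cycle}
\E\big[\ind{\Omega_k}\Phi(s_{k+1})\,\big|\,\F_{s_k}\big]\le(\kappa+\delta)\Psi(s_k).
\end{equation}
Part $0$ is empty at $s_{k+1}$, so
\begin{equation}\label{eq:split}
\Psi(s_{k+1})\le\Phi(s_{k+1})+\Psi_1(s_{k+1}).
\end{equation}
Here and below, $\Phi$ and $\Psi_l$ refer to the splitting of the $k$-th interval.

\emph{Step 2: parts $0$ and $1$ become negligible.} If $d=1$, part $0$ is always empty. Otherwise let $c=m_1-\lambda(\{2,\dots,d\})>0$. Apply Lemma \ref{lem:window} to part $0$ on $[s_k,s_k']$, and \eqref{eq:erg} to the index. With the last bound in \eqref{eq:dual} this gives
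\[
\Psi_0(s_k')\le\Psi(s_k)\exp\big(-c(s_k'-s_k)+o(s_k')\big).
\]
Since $s_k'-s_k\ge\delta s_k'/2$, almost surely $\Omega_k$ occurs for all large $k$.

After $s_k'$, part $1$ only sells. Hence
\[
\Psi_1(s_{k+1})\le\Psi(s_k')\sum_i\omega_k^iM^{1,i}(s_k',s_{k+1}),\qquad
\omega_k^i=\frac{y^{1,i}(s_k')}{I(s_k')\Psi(s_k')} ,
\]
where $0/0=0$. The weights sum to at most $1$. Apply Theorem \ref{thm:life}(i) at the dates $s_k'$, with the weights set to zero when $n(s_k')>e^{gs'_k}$. On the event in the statement, the sum is eventually exponentially small in $s_k'$. By \eqref{eq:max}, $\Psi_1(s_{k+1})\le\delta\Psi(s_k)$ for all large $k$.

\emph{Step 3: iteration.} Put $W_k=\delta+\ind{\Omega_k}\Phi(s_{k+1})/\Psi(s_k)$. If $\Psi(s_k)=0$, all later holdings vanish and we set $W_k=\delta$. By \eqref{eq:cycle}, the products $\prod_{l\le k}\big(W_l/(\kappa+2\delta)\big)$ form a positive supermartingale, so they are almost surely bounded. By \eqref{eq:split} and Step 2, on the event in the statement $\Psi(s_{k+1})\le W_k\Psi(s_k)$ for all large $k$. Therefore $\Psi(s_k)=O((\kappa+2\delta)^k)$. Together with \eqref{eq:max} and \eqref{eq:dual} this gives
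\[
\limsup_{t\to\infty}\frac{\ln\big(X_-(t)/I(t)\big)}{\ln t}\le\frac{\ln(\kappa+2\delta)}{\ln((1+\delta)r)} .
\]
Let $\delta\downarrow0$ and $r\downarrow1+g/H_1$ along sequences.
\end{proof}

The second proposition constructs a lot strategy that renews its holdings at the least cost. The constant $\kappa$ is only an expected payoff, and a single round trip may be very risky. We therefore send the wealth in many small portions.

\begin{proposition}\label{prop:lower}
Let the market be passive, $0<\kappa_0<\kappa$, $1<\beta<r_1$ and $r_2,\dots,r_d>1$. There is a lot strategy with $\tilde X_-(t)>0$ for $t\ge1$, with $\tilde X_{\rm old}(t)=0$ for all large $t$, and such that
\[
\liminf_{t\to\infty}\frac{\ln\big(\tilde X_-(t)/I(t)\big)}{\ln t}\ge\frac{\ln\kappa_0}{\ln\beta}\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Choose $\kappa'\in(\kappa_0,\kappa)$, and take $N$, $B$, $\Gamma$ and the round trip from \eqref{eq:trip}. Choose $\eta\in(1,\beta)$ with $\eta\beta<r_1$. Put $s_k=\lceil\beta^k\rceil$ and $s_k'=\lceil\eta\beta^k\rceil$. There is $k_0\ge1$ such that $s_k<s_k'<s_{k+1}$ and $s'_{k+1}\le r_1s_k$ for $k\ge k_0$.

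The strategy buys index $1$ at time $0$. Afterwards it trades only in the windows $[s_k,s_k']$, $k\ge k_0$. Let $U_k$ be the number of units of index $1$ held on entering the $k$-th window, and divide them into $k$ equal portions. Let $\sigma_1$ be the first visit of $Z$ to $\Gamma$ at or after $s_k$, and $\sigma_{l+1}$ the first visit after $\sigma_l+N$. If $\sigma_l\le s_k'-N$, the $l$-th portion makes the round trip starting at $\sigma_l$. Portions that have not been sent are sold at $s_k'$, and the proceeds are at once reinvested in index $1$.

The wealth stays positive. Lots of the classes $2,\dots,d$ live for at most $N$ periods. A lot of class $1$ bought at a date $s$ in the $k$-th window is sold by $s'_{k+1}\le r_1s$. Hence $\tilde X_{\rm old}(t)=0$ for large $t$.

By \eqref{eq:erg}, the number of visits to $\Gamma$ in $[s_k,s'_k-N]$ is asymptotic to $\vartheta(\Gamma)(\eta-1)\beta^k$. It eventually exceeds $k(N+1)$, so for large $k$ all portions are sent. Let $R_l$ be the payoff of the round trip starting at $\sigma_l$, which is defined whether or not the trip is made. Put $\delta=(\kappa'-\kappa_0)/2$. The strong Markov property, \eqref{eq:trip} and the Azuma--Hoeffding inequality give
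\[
\Prob\Big\{\sum_{l\le i}(R_l\wedge B)<i\kappa'-\delta k\ \text{ for some }i\le k\Big\}\le k\exp\Big(-\frac{\delta^2k}{2B^2}\Big).
\]
The right-hand side is summable in $k$. At most one portion is away at any date. So, almost surely for large $k$, when $i$ trips of the $k$-th window have been completed the number of units held is at least
\[
\frac{U_k}k\big(i\kappa'-\delta k+k-i-1\big)\ge U_k\Big(\kappa'-\delta-\frac1k\Big)\ge\kappa_0U_k .
\]
Here we used $\kappa'\le1$. In particular $U_{k+1}\ge\kappa_0U_k$. Thus for $s_k\le t<s_{k+1}$ the number of units is at least a positive random constant times $\kappa_0^k$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Regard the given index strategy as a lot strategy. Its wealth is positive, because zero wealth is absorbing. Choose $g\in(0,\lambda)$, and $r_1=\dots=r_d=r>1$ with $(r-1)H_j<g$ for all $j$. Let $s$ be the largest integer below $t/r$. The lots that are old at time $t$ are what remains of the holdings at time $s$. So for large $t$
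\[
\frac{\tilde X_{\rm old}(t)}{\tilde X_-(t)}\le\frac{\tilde X_-(s)}{\tilde X_-(t)}\max_j\frac{I^j(t)}{I^j(s)}
=\exp\Big(-\big(\lambda-\max_jm_j\big)\Big(1-\frac1r\Big)t+o(t)\Big).
\]
The ratio $e^{gt}/\tilde X_-(t)$ also decays exponentially. Hence \eqref{eq:repcond} holds and Theorem \ref{thm:rep} applies.

(ii) By Lemma \ref{lem:shadow}, $X_-(t)=O(I(t))$ almost surely. Since $m_1>0$, \eqref{eq:count} shows that for every $g>m_1$ we have $n(t)\le e^{gt}$ for all large $t$. Proposition \ref{prop:upper} with $g\downarrow m_1$ gives \eqref{eq:upper}.

For each $l=0,1,\dots$ choose $\kappa_0\in(0,\kappa)$, $1<\beta<r_1$, $r_2,\dots,r_d>1$ and $g$ such that
\[
\max_j\,(r_j-1)H_j<g<m_1,\qquad\frac{\ln\kappa_0}{\ln\beta}\ge-K-2^{-l}.
\]
The lot strategy of Proposition \ref{prop:lower} has $\tilde X_-(t)\ge e^{m_1t-o(t)}$, so it satisfies \eqref{eq:repcond}. Theorem \ref{thm:rep} provides a strategy $\Pi_l$, with some initial wealth $x_l$, that \emph{succeeds} with probability at least $1-\eps2^{-l-2}$. Success means that its surplus tends to infinity and that
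\begin{equation}\label{eq:succ}
\liminf_{t\to\infty}\frac{\ln\big(X_-(t)/I(t)\big)}{\ln t}\ge-K-2^{-l}.
\end{equation}

Choose deterministic dates $0<T_1<T_2<\dots$ such that
\[
\Prob\{\Pi_0\text{ succeeds and its surplus at }T_l\text{ is below }x_l\}\le\eps2^{-l-2}.
\]
Given $x\ge x_0$, run $\Pi_0$. If its surplus at $T_l$ is at least $x_l$, use it to start a copy of $\Pi_l$ shifted in time by $T_l$. Only finitely many copies are running at any date, and their sum with $\Pi_0$ is a strategy. By stationarity, each shifted copy has the same probability of success as $\Pi_l$. So with probability at least $1-\eps$, the strategy $\Pi_0$ succeeds and all the copies are started and succeed. The shift replaces $I(t)$ by $I(t)/I(T_l)$ and $\ln t$ by $\ln(t-T_l)$, which does not affect \eqref{eq:succ}. The total wealth therefore satisfies \eqref{eq:succ} for every $l$. With \eqref{eq:upper} this gives \eqref{eq:exact}.

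(iii) Spend $x$ on the security whose price tends to infinity. At a deterministic date $T_l$, $l\ge1$, sell the fraction $2^{-l}$ of the original shares and start a copy of $\Pi_l$, provided that the net proceeds are at least $x_l$. The dates can be chosen increasing and so late that this proviso fails with probability at most $2^{-l}$. By the Borel--Cantelli lemma, almost surely all but finitely many copies are started and succeed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) We have $\E\ln I(T)=m_1T$. The positive part of $\ln(X_-(T)/I(T))$ has bounded expectation by Lemma \ref{lem:shadow}. Apply Fatou's lemma and \eqref{eq:upper} to its negative part divided by $\ln T$.

(ii) Since $X_-(t)=O(I(t))$, Proposition \ref{prop:upper} applies with every $g>\alpha m_1$.

(iii) For $C=0$, condition \eqref{eq:repcond} puts no upper bound on $g$. So $\beta$ can be arbitrarily large, and the strategies $\Pi_l$ can be chosen to satisfy \eqref{eq:succ} with $0$ in place of $K$. Without a fee they can be scaled to any initial wealth. The construction in the proof of Theorem \ref{thm:main}(iii) therefore works with an arbitrary security as the reserve. The matching upper bound is in Lemma \ref{lem:shadow}.

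For $a_1=b_1=1$, consider the lot strategy that sells index $1$ and buys it back at every date. It has $\tilde X_-=I$ and $\tilde X_{\rm old}(t)=0$ for large $t$. Apply Theorem \ref{thm:rep} with $g\in(0,m_1)$ and all $r_j$ close to $1$.
\end{proof}

\section{Extensions}\label{sec:ext}

The first extension concerns the cost structure. Suppose that changing a position in class $j$ by $h\ne0$ requires the outlay $h+c_j(h)$, where for some $0<C'\le C$
\[
\max\big(C',\varphi_j(h)-h\big)\le c_j(h)\le\varphi_j(h)-h+C .
\]
This includes a proportional commission with a minimum charge. Every strategy for these costs is an account and satisfies \eqref{eq:count} with $C'$ in place of $C$. Nothing else was used to prove \eqref{eq:upper}. Conversely, every strategy satisfying \eqref{eq:sf} can be financed under these costs. Hence Theorem \ref{thm:main} holds with the same $K$.

Secondly, the market need not be infinite at any date. Suppose that only the securities with $i\le N(t)$ can be held at time $t$, where $N(t)\ge1$ is deterministic and nondecreasing and $t^{-1}\ln N(t)\to\gamma>0$. Under the hypotheses of Theorem \ref{thm:main}(iii), the optimal exponent is
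\[
\frac{\ln(1/\kappa)}{\ln\big(1+\min(\gamma,m_1)/H_1\big)} .
\]
The upper bound is Proposition \ref{prop:upper}. For attainment, construct $\Pi_l$ with $g<\min(\gamma,m_1)$, and choose $T_l$ so late that $N(T_l+s)\ge A\lceil e^{gs}\rceil$ for all $s\ge0$. The reserve can be the first security of its class.

Thirdly, the factors need not be observed, provided that the investor knows the entire history of returns, including the dates before $0$ in the two-sided stationary version of the model. By the Glivenko--Cantelli theorem, the returns at time $t$ reveal the vector $\Theta(t)$ of the laws of $\zeta^j(Z(t),\cdot)$, $j=1,\dots,d$. The histories $(\Theta(\tau))_{\tau\le t}$ form a stationary ergodic Markov process on a Polish space. Given this process, the returns are independent with the laws $\Theta(t)$. They can thus be represented as in Section \ref{sec:prelim}, using quantile functions and uniform shocks. Theorem \ref{thm:main} applies to this representation, because the strategies we construct use only the factors and the returns. The constants $m_j$ and $H_j$ are unchanged, while $\lambda(J)$ and $\kappa$ have to be computed for the observable factors.

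Two questions remain open. We have not treated the tie $\lambda=m_1=\lambda(\{2,\dots,d\})$, and we have not determined the factor $t^{o(1)}$ left unspecified by \eqref{eq:exact}.

\section{Appendix}

Put $\zeta^*(t)=\max_j\bar\zeta^j(Z(t))$. By (A2) and \eqref{eq:erg}, $\max_{\tau\le t}|\ln\zeta^*(\tau)|=o(t)$ a.s.

\begin{proof}[Proof of Lemma \ref{lem:window}]
Fix $L\ge1$ and write $V_L=V_L(J)$.

\emph{A num\'eraire for one block.} Let $\mathcal C$ be the set of terminal wealths $X_-(L)$ of index strategies in the classes $J$, and let $\bar{\mathcal C}$ be its closure in probability. Both sets are convex, and their elements lie between $0$ and $Y^*=\prod_{\tau=1}^L\zeta^*(\tau)$. Holding one index gives an element $Y^\circ\in\mathcal C$ with integrable logarithm. For $Y'\in\bar{\mathcal C}$ and $\theta\in(0,1)$, dominated convergence gives $\E\ln((1-\theta)Y'+\theta Y^\circ)\le V_L$. Letting $\theta\downarrow0$ we get $\E\ln Y'\le V_L$.

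Take a maximizing sequence in $\mathcal C$. After division by $Y^*$ it is bounded, so by Mazur's lemma some convex combinations of its tails converge almost surely. By concavity they are still maximizing. By Fatou's lemma their limit $Y\in\bar{\mathcal C}$ has $\E\ln Y=V_L$.

For $Y'\in\bar{\mathcal C}$ we now have $\theta^{-1}\E\ln(1-\theta+\theta Y'/Y)\le0$. Monotone convergence as $\theta\downarrow0$ gives $\E[Y'/Y]\le1$. Since $Y'\ind{F}+Y\ind{F^c}\in\bar{\mathcal C}$ for $F\in\G_0$, it follows that
\begin{equation}\label{eq:num}
\E[Y'/Y\,|\,Z(0)]\le1,\qquad Y'\in\mathcal C .
\end{equation}
The variable $Y$ is a function of $(Z(0),\dots,Z(L))$. Let $Y_s$ be the same function of $(Z(s),\dots,Z(s+L))$.

\emph{Extension to accounts.} We claim that an account in the classes $J$, started at or before $s$, satisfies
\begin{equation}\label{eq:defl}
\E\Big[\frac{X_-(s+L)}{aY_s}\,\Big|\,\F_s\Big]\le X(s),\qquad
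\E\Big[\frac{X_-(s+1)}{\zeta^*(s+1)}\,\Big|\,\F_s\Big]\le X(s).
\end{equation}
The second inequality is immediate, and both are trivial where $X(s)=0$. For the first, take $F\in\F_s$ contained in $\{X(s)>0\}$ and put
\[
\bar y^j(t)=\E\Big[\frac{\ind F}{aX(s)}\sum_iy^{j,i}(t)\,\Big|\,Z(s),\dots,Z(s+L)\Big],\qquad s\le t\le s+L .
\]
By the Markov property, $\bar y(t)$ depends only on $Z(s),\dots,Z(t)$. The shocks at $t+1$ are independent of $\G\vee\F_t$. So the corresponding average of $y_-(t+1)$ is $\bar y^j(t)\bar\zeta^j(Z(t+1))$, and by induction all these averages are finite. Since $\varphi_j$ is convex and positively homogeneous, $\bar y$ satisfies \eqref{eq:sf} with $C=0$ for $t>s$. Finally, $\sum_ja_j\bar y^j(s)\le\Prob(F\,|\,Z(s))$. Thus $\bar y$ is $\Prob(F\,|\,Z(s))$ times a shifted index strategy. By \eqref{eq:num} and stationarity,
\[
\E\Big[\ind F\frac{X_-(s+L)}{aX(s)Y_s}\Big]\le\Prob(F),
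\]
which proves the claim.

\emph{Conclusion.} For a residue $c$ modulo $L$, cover $[s_k,t_k]$ by the blocks $[\tau,\tau+L]$ with $\tau\equiv c$ and $s_k\le\tau\le t_k-L$, and by at most $2L$ single steps. Let $\Lambda_{k,c}$ be the product of $aY_\tau$ over the blocks and of $\zeta^*$ over the single steps. Iterating \eqref{eq:defl} gives $\E[X^k_-(t_k)/\Lambda_{k,c}\,|\,\F_{s_k}]\le X^k(s_k)$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
X_-^k(t_k)\le k^2X^k(s_k)\Lambda_{k,c}\qquad\text{for all $c$ and all large $k$}.
\]
Take the geometric mean over $c$. By the ergodic theorem,
\[
\frac1L\sum_c\ln\Lambda_{k,c}=\frac1L\sum_{s_k\le\tau\le t_k-L}\ln(aY_\tau)+o(t_k)=(t_k-s_k)\frac{V_L+\ln a}L+o(t_k).
\]
Since $k\le t_k$, it remains to choose $L$ with $(V_L+\ln a)/L<\lambda(J)+\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
The upper bound is Lemma \ref{lem:window} with $s_k=0$ and $t_k=k$.

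Write $V_L=V_L(\{1,\dots,d\})$. For each $L$ choose an index strategy whose wealth $Y'=X_-(L)$ satisfies $\E\ln Y'\ge V_L-1$. For $c=1,\dots,L$ define an index strategy $\Pi^{L,c}$ as follows. It holds index $1$ until time $c$. At each date $\tau=c,c+L,\dots$ it sells everything and invests the amount $bX_-(\tau)$ in a shifted copy of the chosen strategy. Opposite trades at the same date are netted. Each block multiplies the wealth by $bY'_\tau$, where $Y'_\tau$ is the shift of $Y'$.

For each $c$, take the wealth of $\Pi^{L,c}$ at its first block end after $t$. By the ergodic theorem, the geometric mean of these $L$ numbers is
\[
\exp\big(t(\E\ln Y'+\ln b)/L+o(t)\big).
\]
The wealth at $t$ is at least the wealth at that block end divided by at most $L$ factors $\zeta^*$, whose product is $e^{o(t)}$. Now take a convex combination of all the $\Pi^{L,c}$ with strictly positive weights. It is an index strategy, and almost surely
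\[
\liminf_{t\to\infty}\frac1t\ln X_-(t)\ge\sup_L\frac{V_L-1+\ln b}L\ge\lambda .\qedhere
\]
\end{proof}

\end{document}
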